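\documentclass[envcountsame,runningheads,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\turn}{turn}

\title{Quantum combinatorial games in a single match}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Can one unitary hold off a quantum opponent?}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A combinatorial game such as tic-tac-toe becomes a quantum game when its
positions may be superposed and its moves are unitaries. Scholten, Westerbaan
and Samardjiska gave rules for doing this to any injective, fixed-length game
with finitely many positions. They proved that under these rules a player who
can force a set of outcomes classically can still force it, with probability
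one, against a quantum opponent.

We give a simpler proof of their theorem in its full generality. The classical
player repeats one fixed swap, the opponent replies optimally, and the theorem
is read off from this single match. The same method gives the exact
probability that a player can secure when both sides are confined to
completely valid moves.
\end{abstract}

\section{Introduction}

Anyone who has mastered tic-tac-toe can be sure of at least a tie. Does this
assurance survive when the board is kept in a quantum computer and the opponent
may move in superposition? Scholten, Westerbaan and Samardjiska~\cite{SWS}
showed that it does. They define a quantum variant of every \emph{quantizable}
game, that is, every injective, fixed-length combinatorial game whose positions
are bitstrings of a common length. (For tic-tac-toe, one records the moves and
pads short matches with passes.) Their main theorem says that a set of outcomes
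which a player can force from every component of a superposition can also be
forced from the superposition.

In this paper we prove that theorem by letting a perfect classical player and
a perfect quantum player meet once. We follow two numbers during their match:
the classical value of the worst component, and the value of the whole position
in the quantum game. The first never falls, the second never rises, and at the
end they are equal. So at the start the first is at most the second, which is
the theorem.

\subsubsection*{Related Work.}
The theorem and the definitions it rests on are due to~\cite{SWS}, where it is
Theorem~21. Theirs is the only earlier proof we know. It is a simultaneous
induction on two statements about all quantum positions. Each position at which
the player must move receives its own unitary, obtained by extending a partial
bijection through a counting argument (their Lemma~18), and a further lemma
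controls supports under unitaries (their Lemma~36). We keep two of their ideas:
injectivity lets a permutation carry out a classical strategy, and fixed length
gives every component of an unfinished position a move.

Our other tools are classical. The minimax value and its monotonicity against
an optimal player belong to the theory of Zermelo~\cite{Zer} and of von Neumann
and Morgenstern~\cite{vNM}. Playing along a matching is the known way to win
Slither~\cite{And} and undirected geography~\cite{FSU}. Burke, Ferland and
Teng~\cite{BFT} used matchings to defend the classical winner of undirected
geography against superposed moves. They work in the different framework of
Dorbec and Mhalla~\cite{DM}, in which quantum moves can change the winner of
other games.

\subsubsection*{Our contribution.}
We simplify the proof in two ways. First, a strategy in an injective game is a
matching of positions, so exchanging matched positions is already a unitary.
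Nothing has to be extended, the action on supports is explicit, and one matrix
serves for the whole game. Second, we replace the simultaneous induction by one
chain of inequalities along one match, which yields both halves of the theorem
together. We use no result of~\cite{SWS}.

As a by-product, replacing the worst component by the average determines the
probability that a player can secure when both players are held to the stricter,
\emph{completely valid} moves of~\cite[Remark~25]{SWS}.

\subsubsection*{Organization of the paper.}
Section~\ref{sec:classical} recalls classical games and their values.
Section~\ref{sec:quantum} recalls the quantum rules, proves the main theorem,
and then turns to completely valid moves. Section~\ref{sec:conclusion}
concludes. Apart from definitions and notation, the whole argument consists of
the proofs of Lemma~\ref{swap} and Theorem~\ref{main}.

\section{Formal setting for combinatorial games}\label{sec:classical}

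The two players are called $X$ and $O$.

\begin{definition}\label{game}
A \textbf{combinatorial game} has a set $\G$ of positions, a starting
position~$0$, a map $\turn\colon\G\to\{X,O\}$ with $\turn(0)=X$, a partial map
$\Gamma$ taking a position and a move to a position, a set
$\mathcal F\subseteq\G$ of finished positions, and an outcome function
$\mathcal O\colon\mathcal F\to\Omega$. We write $g\to h$, and call $h$ a
\textbf{successor} of $g$, when $\Gamma(g,\sigma)=h$ for some move $\sigma$.
All positions must be reachable from $0$, and:
\begin{enumerate}[label=\textup{(G\arabic*)},leftmargin=3.5em]
\item if $g\to h$, then $\turn(h)\neq\turn(g)$;
\item every unfinished position has a successor;
\item a successor of a finished position is finished, with the same outcome;
\item for some $N$, every sequence of $N$ moves, from any position, ends in
      $\mathcal F$.
\end{enumerate}
The game is \textbf{quantizable} if $\G\subseteq\{0,1\}^L$ for some $L$, and:
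\begin{enumerate}[label=\textup{(Q\arabic*)},leftmargin=3.5em]
\item (Injective) $\Gamma$ is injective where defined, so that distinct
      positions share no successor;
\item (Fixed-length) $N$ can be chosen so that every position reached from $0$
      in fewer than $N$ moves has a successor.
\end{enumerate}
\end{definition}

\subsection{Values of positions}

Given a target $\T\subseteq\Omega$, the set $\Sigma_\T$ holds the positions
from which the player to move can force an outcome in $\T$, and $\Pi_\T$ those
from which the other player can. The following recursion, which terminates
by~(G4), makes this precise.

\begin{definition}\label{sigmapi}
A finished position $g$ lies in both $\Sigma_\T$ and $\Pi_\T$ if
$\mathcal O(g)\in\T$, and otherwise in neither. An unfinished position lies in
$\Sigma_\T$ iff some successor lies in $\Pi_\T$, and it lies in $\Pi_\T$ iff
all its successors lie in $\Sigma_\T$.
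\end{definition}

We write this in the usual minimax notation. Call one of the players $A$ and
the other $B$. The \textbf{value} $v(g)$, for player $A$ and target $\T$, is $1$
if $\turn(g)=A$ and $g\in\Sigma_\T$, or if $\turn(g)=B$ and $g\in\Pi_\T$.
Otherwise it is $0$. Thus a finished position has value $1$ iff its outcome is
in $\T$, and whenever $g$ has a successor,
\begin{equation}\label{minimax}
v(g)\ =\ \begin{cases}
\ \max_{g\to h}v(h) & \text{if }\turn(g)=A,\\
\ \min_{g\to h}v(h) & \text{if }\turn(g)=B.
\end{cases}
\end{equation}
For unfinished $g$ this is Definition~\ref{sigmapi}, and for finished $g$ it
holds by~(G3). Since $v$ takes only two values, the extremum is attained even
when there are infinitely many successors. So every position $g$ with a
successor has a \textbf{perfect move}, meaning a move $g\to h$ with $v(h)=v(g)$.

\section{Quantum combinatorial games}\label{sec:quantum}

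From now on $\G$ is quantizable. A \emph{superposition} is a unit vector
$\varphi=\sum_{g\in\G}\alpha_g\ket g$ in $\mathbb C^{2^L}$. Its
\emph{components} are the positions $g$ with $\alpha_g\ne0$, and they form the
set $\Supp\varphi$. We write $\D(\T)$ for the set of probability distributions
on $\Omega$ that vanish outside $\T$.

\begin{definition}\label{quantum}
A superposition $\varphi$ is \textbf{finished} if all its components are. Its
outcome is then the distribution
$\omega\mapsto\sum_{\mathcal O(g)=\omega}|\alpha_g|^2$. On an unfinished
$\varphi$, a unitary $U$ is
\begin{itemize}
\item \textbf{valid} if $U\varphi$ is a superposition, each component of which
      is a successor of some component of $\varphi$;
\item \textbf{classical} if for each component $g$ of $\varphi$ there is
      $h\in\G$ with $U\ket g=\ket h$.
\end{itemize}
Let $P$ be any set of superpositions. The \textbf{partially quantum variant}
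$\G^{Q|P}$ allows the move $\varphi\to U\varphi$ when $U$ is valid on $\varphi$
and, if $\varphi\notin P$, also classical on $\varphi$. Its positions are the
superpositions reachable from $\ket0$. The player to move in such a position
is the player to move in its components.
\end{definition}

The choice of $P$ lets both players, either one, or neither make quantum moves.
By validity, each component obtained after $M$ moves from $\varphi$ is reached
by $M$ classical moves from a component of $\varphi$. Hence the player to move
is well defined, and $\G^{Q|P}$ inherits (G1) and~(G4). Condition (G3) is
vacuous, since finished superpositions have no valid moves. The next lemma,
applied to each player, supplies~(G2). So $\G^{Q|P}$ is a combinatorial game,
with values and perfect moves of its own.

\begin{lemma}[Swap]\label{swap}
Let $\G$ be quantizable and let $A$ be either player. For each $g\in\G$ that
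has $A$ to move and has a successor, choose a successor $\hat g$. Let $S$
exchange $\ket g$ with $\ket{\hat g}$ for all these $g$, and fix the other
basis vectors. Then $S$ is a unitary, and at every unfinished position of
$\G^{Q|P}$ with $A$ to move it is a valid classical move, acting by
\begin{equation}\label{action}
\textstyle\sum_g\alpha_g\ket g\ \longmapsto\ \sum_g\alpha_g\ket{\hat g}.
\end{equation}
\end{lemma}

\begin{proof}
The pairs $\{g,\hat g\}$ are disjoint: the positions $\hat g$ are distinct
by~(Q1), and none of them has $A$ to move by~(G1). So $S$ is a permutation
matrix.

Let $\varphi$ be unfinished, with $A$ to move, and reached from $\ket0$ in $M$
moves. All its components are reached from $0$ in $M$ moves, and one of them is
unfinished, so $M<N$. By~(Q2), $\hat g$ is defined for every component~$g$.
This gives~\eqref{action}, and shows that $S$ is valid and classical
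on~$\varphi$. \qed
\end{proof}

When all the moves $g\to\hat g$ are chosen perfect, we call $S$ a
\textbf{perfect swap} for that player.

\subsection{Resilience of a perfect classical player}

Sets with superscript $Q|P$ refer to the game $\G^{Q|P}$, and sets without it
to $\G$.

\begin{theorem}[Scholten, Westerbaan and Samardjiska]\label{main}
Let $\G$ be a quantizable combinatorial game, let $\varphi$ be a position of
any partially quantum variant $\G^{Q|P}$, and let $\T\subseteq\Omega$. Then
\begin{align}
\Supp\varphi\subseteq\Sigma_\T\quad&\Longrightarrow\quad
  \varphi\in\Sigma^{Q|P}_{\D(\T)},\label{first}\\
\Supp\varphi\subseteq\Pi_\T\quad&\Longrightarrow\quad
  \varphi\in\Pi^{Q|P}_{\D(\T)}.\label{second}
\end{align}
\end{theorem}

\begin{proof}
Let $A$ be the player to move in $\varphi$ for~\eqref{first}, and the other
player for~\eqref{second}. Write $v$ for $A$'s value in $\G$ with target $\T$,
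write $V$ for $A$'s value in $\G^{Q|P}$ with target $\D(\T)$, and put
$m(\chi)=\min_{g\in\Supp\chi}v(g)$. In both cases the claim is that
$m(\varphi)\le V(\varphi)$.

Play one match from $\varphi$, in which $A$ always applies a perfect swap $S$
and $B$ always makes a perfect move of $\G^{Q|P}$.
\begin{itemize}
\item A move of $A$ preserves $m$, because $v(\hat g)=v(g)$. It cannot
      raise~$V$, by~\eqref{minimax} in $\G^{Q|P}$.
\item A move of $B$ preserves $V$. It cannot lower $m$, because each new
      component $h$ is a successor of an old component $g$, and $v(h)\ge v(g)$
      by~\eqref{minimax} in $\G$.
\end{itemize}
By (G4) the match reaches a finished position $\psi$. There $m$ and $V$ agree,
since each equals $1$ exactly when all components have their outcome in $\T$.
Therefore
\[
m(\varphi)\ \le\ m(\psi)\ =\ V(\psi)\ \le\ V(\varphi),
\]
as claimed. \qed
\end{proof}

\begin{remark}
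The inequality $m(\varphi)\le m(\psi)$ holds whatever valid moves $B$ makes. So
when $m(\varphi)=1$, player $A$ secures $\T$ just by repeating $S$. This matrix
is chosen from $\G$, $A$ and $\T$ alone, and $A$ need not know $P$, the current
superposition, or what $B$ has played.
\end{remark}

\begin{remark}
In the return match, $B$ repeats a perfect swap and $A$ makes perfect moves of
$\G^{Q|P}$. Now $\overline m(\chi)=\max_{g\in\Supp\chi}v(g)$ never rises and
$V$ never falls, while $V=m\le\overline m$ at the end. Hence
$m(\varphi)\le V(\varphi)\le\overline m(\varphi)$. In particular,
\eqref{first} and~\eqref{second} are equivalences when $\varphi=\ket g$.
\end{remark}

We also recover the quantum Zermelo theorem~\cite[Corollary~22]{SWS}.

\begin{corollary}
Let $\G$ be quantizable, with $\Omega=\Omega_X\sqcup\Omega_O\sqcup\Omega_T$,
and let $\ket g$ be a position of $\G^{Q|P}$ with $X$ to move. Exactly one of
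the following holds:
\begin{enumerate}
\item $g\in\Sigma_{\Omega_X}$;
\item $g\in\Pi_{\Omega_O}$;
\item $g\in\Sigma_{\Omega_X\cup\Omega_T}\cap\Pi_{\Omega_O\cup\Omega_T}$.
\end{enumerate}
In these cases $\ket g$ lies in $\Sigma^{Q|P}_{\D(\Omega_X)}$, in
$\Pi^{Q|P}_{\D(\Omega_O)}$, and in
$\Sigma^{Q|P}_{\D(\Omega_X\cup\Omega_T)}\cap\Pi^{Q|P}_{\D(\Omega_O\cup\Omega_T)}$,
respectively.
\end{corollary}

\begin{proof}
Score the outcomes in $\Omega_X,\Omega_T,\Omega_O$ as $1,0,-1$, and let $u$ be
the minimax score on $\G$, with $X$ maximizing. The indicator of $u\ge c$
obeys~\eqref{minimax} with $A=X$, so it is $X$'s value for the target ``score
at least $c$''. Likewise the indicator of $u\le c$ is $O$'s value for ``score
at most $c$''. The three cases therefore say that $u(g)=1$, $u(g)=-1$ and
$u(g)=0$. Theorem~\ref{main} gives the rest. \qed
\end{proof}

\subsection{Playing on after a mistake}

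This subsection is not needed for the main theorem. Suppose that a player has
erred in some components only. An opponent who may use all valid moves can then
shift all the amplitude onto the mistake~\cite[Lemma~24]{SWS}. To block this
manoeuvre, \cite[Remark~25]{SWS} calls $U$ \textbf{completely valid} on an
unfinished $\varphi$ if, for every component $g$, the vector $U\ket g$ is a
superposition of successors of $g$. Our two matches show that under this rule
no other manoeuvre can amplify a mistake either, provided that its author plays
perfectly afterwards.

\begin{proposition}\label{average}
Let $\G$ be quantizable, let $v$ be its value for player $A$ and target $\T$,
and let $\varphi=\sum_g\alpha_g\ket g$ be a position of $\G^{Q|P}$. Suppose
that from $\varphi$ onwards all moves must also be completely valid. Put
\[
\textstyle e(\varphi)\ =\ \sum_g|\alpha_g|^2\,v(g).
\]
By repeating a perfect swap, $A$ can ensure that the final outcome gives $\T$
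probability at least $e(\varphi)$. In the same way, $B$ can ensure that it
gives $\T$ probability at most $e(\varphi)$.
\end{proposition}

\begin{proof}
Swaps are completely valid wherever Lemma~\ref{swap} plays them. Let $U$ be any
completely valid move on a position $\chi=\sum_g\beta_g\ket g$. By~(Q1), the
unit vectors $U\ket g$ with $g\in\Supp\chi$ have disjoint supports, so
\[
\textstyle e(U\chi)\ =\ \sum_{g\in\Supp\chi}|\beta_g|^2\,e(U\ket g).
\]
Each $e(U\ket g)$ is an average of values of successors of $g$.
By~\eqref{minimax}, a move of $B$ therefore cannot lower $e$, and a move of $A$
cannot raise it. A perfect swap of either player preserves $e$. At a finished
position, $e$ is the probability that the outcome assigns to $\T$. \qed
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

In a quantizable game, a perfect classical strategy is a single swap, and one
match against a perfect quantum opponent shows that this swap keeps every
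classical guarantee. Our argument says nothing about the cost of finding the
swap or of building it from gates. It would be interesting to know what a
quantum player can gain when both players are limited to small circuits.

\end{document}
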